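# The Exponential Cost of Noise-Independent Exploration in Exogenous Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Exogenous Block MDP (Ex-BMDP), observations are generated from a small controllable state and an uncontrollable noise process. Many methods for recovering the controllable state assume that the data-collecting agent did not react to the noise, although ignoring the noise is what the agent has yet to learn. For deterministic latent dynamics, the STEEL algorithm (Levine et al., 2025a) escapes this circle. It learns from a single trajectory of polynomial length, and with high probability none of its actions depends on the noise.

We determine how far this guarantee extends. Suppose that latent transitions deviate from a deterministic model of diameter $D$ with probability $\eta$. We prove that every learner whose path is approximately independent of the noise needs more than $(1-\eta)^{-D}$ steps, on instances that an unrestricted learner solves in polynomially many. This holds with two actions, known dynamics and i.i.d. noise. For fast-mixing noise, we give a noise-independent learner that matches the bound up to a polynomial factor. We also show that the obstruction is general. For *every* layered latent MDP, there are observations under which a noise-independent learner covers the states little better than fixed action sequences do.

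## 1 Introduction

This work asks whether an agent can learn to filter out distractions without being influenced by them along the way. Consider a robot mapping a building while people walk past its camera. If the people affect where the robot goes, its position becomes correlated with theirs. A representation trained on its data may then treat them as part of the state that it controls.

The Ex-BMDP (Efroni et al., 2022b) models this situation. A controllable state $s_t$ evolves according to the agent's actions, and an exogenous state $e_t$ evolves on its own. The agent sees only an observation $x_t$ generated from both. It must learn the controllable dynamics, together with an encoder that recovers $s_t$ from $x_t$.

Levine et al. (2025a) solve this problem without resets, for deterministic controllable dynamics and fast-mixing noise. Their algorithm, STEEL, is adaptive. Yet outside a small failure event, its whole action sequence is fixed by the latent dynamics and the initial latent state. Their proof depends on this property, and their experiments test it. We call it *noise independence*. They list exact determinism as STEEL's first limitation, and leave open how to tolerate rare deviations.

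One might expect to tolerate deviations by training an accurate encoder and using it to correct course. A policy that reacts only to the true latent state is exactly noise-independent, so an accurate encoder should give nearly the same property. We show that this plan, and every other plan, fails once deviations are frequent enough. If they occur with probability $\eta$ per step and the latent diameter is $D$, the worst-case cost of noise-independent learning is

$$
(1-\eta)^{-D}\qquad\text{up to polynomial factors.}\tag{1}
$$

The reason is that an encoder's mistakes fall on unfamiliar noise values, so they tie the agent's path to the noise. To avoid this, the agent must do about as badly on familiar values as on unfamiliar ones. The resulting loss compounds along a path.

Our contributions are: (1) the lower bound in Equation 1, which separates noise-independent learners exponentially from unrestricted ones; (2) a lower bound for arbitrary layered latent dynamics, in terms of open-loop reachability; and (3) a single-trajectory algorithm, **I**dentification by **R**andomized **O**pen-loop **N**avigation (**IRON**), that attains Equation 1 with unknown dynamics when the noise mixes faster than deviations occur.

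## 2 Related Works

### 2.1 Representation Learning for Ex-BMDPs

PPE (Efroni et al., 2022b) uses resets and open-loop paths, and tolerates a deviation rate of order $1/(|\mathcal S|H)$ at horizon $H$. Efroni et al. (2022a) identify the entanglement caused by noise-dependent policies as a central difficulty. The analyses of AC-State (Lamb et al., 2023), ACDF (Levine et al., 2024) and CRAFT (Levine et al., 2025b) assume that data collection ignores the noise. Lamb et al. also explore with a partly trained encoder, which violates that assumption.

The closest work is Levine et al. (2025a). Its Appendix F raises the question of how a learner can meet the assumption without knowing the encoder, and STEEL answers it for deterministic dynamics. We know of no earlier lower bound on the cost of meeting it.

| | Resets | Deviation rate | Noise independence | Steps |
|---|---|---|---|---|
| PPE | required | $O(1/(\lvert\mathcal S\rvert H))$ | open-loop paths | polynomial |
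| AC-State, ACDF | none | $0$ | assumed | no bound |
| STEEL | none | $0$ | proved | polynomial |
| **Theorem 1** | allowed | $\eta\le 1/2$ | required | $>(1-\eta)^{-D}$ |
| **Theorem 3** | none | $\tilde O(1/\hat t_{\rm mix})$ | proved | $\mathrm{poly}\cdot(1-\eta)^{-\hat D}$ |

*Table 1: Comparison with earlier guarantees.*

### 2.2 Learning under Behavioral Constraints

Jabbari et al. (2017) prove an exponential exploration lower bound under a fairness constraint, which directly restricts which actions may be preferred. Our constraint permits every policy that is a function of the latent history. Golowich et al. (2024) use Block MDPs that defeat open-loop exploration to prove computational hardness. Our bounds are statistical.

Replicable learning asks that two runs return the same output (Impagliazzo et al., 2022). It has polynomial cost in tabular reinforcement learning (Hopkins et al., 2025). Our first hard instance has only polynomially many observations, so constraining the path is a different matter from constraining the output.

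We borrow several ideas. Distributions with many probability scales are a standard tool for learning-curve lower bounds (Antos & Lugosi, 1998), and Feldman (2020) shows that long tails force learners to memorize. Our ladder is a variant of the stochastic combination lock (Misra et al., 2020). IRON uses the random threshold of Impagliazzo et al. (2022), and, like STEEL, plans shortest paths to unknown transitions.

## 3 Notation and Assumptions

- **Model.** There are $n=|\mathcal S|$ latent states and $A=|\mathcal A|$ actions. The latent state follows $s_{t+1}\sim P(\cdot\mid s_t,a_t)$, using randomness independent of the exogenous Markov chain $E=(e_t)_{t\ge1}$. The observation is $x_t=\mathcal Q(s_t,e_t)$, with any emission randomness included in $e_t$. A decoder $\phi^*$ satisfies $\phi^*(\mathcal Q(s,e))=s$. The learner acts in one trajectory and has a private random seed.

- **Deviations.** $P$ is *$\eta$-deterministic* if $P(T(s,a)\mid s,a)\ge1-\eta$ for a *nominal* transition function $T$. The graph of $T$ is strongly connected, with diameter $D$.

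- **Mixing.** The noise has stationary law $\pi$ and mixing time $t_{\rm mix}$. From any start, its law after $j\,t_{\rm mix}$ or more steps is within $2^{-j}$ of $\pi$ in total variation (Levin & Peres, 2017, Section 4.5). We write $Q_s$ for the law of $\mathcal Q(s,e)$ when $e\sim\pi$.

- **Realizability.** A known finite class $\mathcal F$ of binary classifiers contains $f_s=\mathbf 1[\phi^*(\cdot)=s]$ for every $s$.

- **Success.** A learner *$\epsilon$-succeeds* if, under one relabeling of its states, it outputs $\mathcal S$, $T$ and an encoder $\phi'$ with $Q_s(\phi'=s)\ge1-\epsilon$ for all $s$. This is STEEL's criterion.

- **Noise dependence.** Let $Z=(s_1,a_1,s_2,\dots)$ be the latent path up to the time the learner stops. Define
$$
\operatorname{dep}:=\inf_{\Lambda}\ \big\|\operatorname{Law}(Z,E)-\Lambda\otimes\operatorname{Law}(E)\big\|_{\rm TV},
$$
where $\Lambda$ ranges over all distributions on paths.

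STEEL with failure probability $\delta$ has $\operatorname{dep}\le\delta$, with $\Lambda$ a point mass. Any randomized policy of the true latent history has $\operatorname{dep}=0$. If redrawing the noise, with all other randomness fixed, changes the actions with probability at most $\rho$, then $\operatorname{dep}\le\rho$. Our lower bounds therefore cover that stronger requirement too.

## 4 Lower Bounds

We state both bounds and describe the constructions here. The proofs are in Appendix B.

**Theorem 1.** *Let $D\ge3$, $\eta\in(0,1/2]$ and $B\ge1$. There is a finite family of Ex-BMDPs, differing only in their emission functions, with two actions, $2D-1$ states, $\eta$-deterministic dynamics of diameter $D$, i.i.d. noise, and a common realizable class with $\ln|\mathcal F|=O(D^4(B+\ln D))$, such that:*

*(a) If a learner takes at most $(1-\eta)^{-D}$ steps and $\frac14$-succeeds with probability at least $1-\delta$ on every member, then on some member*
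$$
\operatorname{dep}\ge1-\delta-2e^{-B}\qquad\text{and}\qquad I(Z;E)\ge(1-\delta-e^{-B})B-\ln2 .
$$

*(b) An unrestricted learner $\epsilon$-succeeds on every member, with probability at least $1-\delta$, in $O\big(D^2\ln|\mathcal F|+\frac D\epsilon\ln\frac{|\mathcal F|}{\delta}\big)$ steps.*

Here $I$ denotes mutual information. Since $B$ is free, allowing polynomially many nats of information about the noise does not remove the bound.

**The ladder.** Let $H=D-1$. The states are a root, where the learner starts, and the pairs $(h,b)$ with *level* $h\in[H]$ and *rail* $b\in\{0,1\}$. The nominal transitions are:

- At the root, action $a\in\{0,1\}$ leads to $(1,a)$.
- At $(h,b)$, the *correct* action $a=b$ leads to $(h+1,b)$, or to $(1,b)$ if $h=H$.
- The other action leads to the root.

Whenever the nominal successor is not the root, its rail is flipped with probability $\eta$. The nominal diameter is $H+1=D$.

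**The noise.** A *symbol* is a pair $v=(k,i)\in\mathcal V:=[K+1]\times[L]$. Under the law $\mu_{K,L}$, each *scale* $k\le K$ has probability $2^{-k}$, and scale $K+1$ has the remaining probability $2^{-K}$. The *index* $i$ is independent and uniform. On the ladder, $e_t$ is a new symbol at each step. For an unknown table $\theta:[H]\times\mathcal V\to\{0,1\}$, set
$$
\mathcal Q_\theta((h,b),v)=\big(h,\ v,\ b\oplus\theta(h,v)\big),\qquad \mathcal Q_\theta(\text{root},v)=(0,v,0).
$$

**Why the learner cannot correct course.** When a symbol first appears at a level, the observation says nothing about the rail. The action is then correct with probability at most $1-\eta$. For any large number of visits to a level, some scale is common enough to appear many times, but rare enough that almost all of its appearances are first appearances. If the path is independent of the noise, these visits are a random sample of *all* visits to the level. The learner's overall success rate there is therefore at most about $1-\eta$, even if its encoder is excellent.

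**Arbitrary layered dynamics.** Call $P$ *layered* if $\mathcal S=\mathcal S_0\sqcup\dots\sqcup\mathcal S_{H-1}$, where $\mathcal S_0=\{s_0\}$ holds the initial state and every transition goes from $\mathcal S_h$ to $\mathcal S_{(h+1)\bmod H}$. A *lap* is one pass through the layers. Every finite-horizon MDP with a fixed start has this form.

For $s$ in an earlier layer than $g$, let $\beta(s,g)$ be the largest probability with which a fixed action sequence leads from $s$ to $g$ within a lap. Put $\beta(g)=\beta(s_0,g)$ and $\beta(s_0)=1$.

**Theorem 2.** *Let $P$ be any layered kernel with $n\ge2$ states, and let $\kappa\in(0,1]$, $B\ge1$ and $m\ge2$. There is a finite family of Ex-BMDPs with kernel $P$, $t_{\rm mix}\le H$, and a common realizable class with $\ln|\mathcal F|\le(64n)^{1/\kappa}\operatorname{poly}(n,B,\ln m)$, such that the following holds.*

*Suppose a learner runs for $m$ laps and has $\operatorname{dep}\le\rho$ on every member. Then on some member, with probability at least $1-\rho-2e^{-B}$, the number $N_g$ of laps through $g$ satisfies*
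$$
N_g\le\max\Big\{2u,\ m\,\big(64n\,\beta(g)\big)^{1/(1+\kappa)}\Big\}\qquad\text{for all }g\in\mathcal S,\tag{2}
$$
*where $u=O\big(n(n+B+\ln\ln 2m)\big)$.*

Repeating the best fixed sequence for $g$ gives $m\beta(g)$ visits in expectation, with $\operatorname{dep}=0$. The exponent in Equation 2 is thus optimal as $\kappa\to0$. A state that is exponentially hard to reach open-loop remains exponentially hard to cover, even if a feedback policy reaches it with certainty.

The proof traces the visits to $g$ back to the last state that was visited far more often than $g$. Between these two states the learner must behave as if blind. Repeating the argument splits the route to $g$ into a few open-loop segments.

## 5 Algorithm

IRON is given in full in Appendix A. It knows $\eta$ and upper bounds $N\ge n$, $\hat D\ge D$ and $\hat t_{\rm mix}\ge t_{\rm mix}$, where $\hat D\le N$ and $\hat t_{\rm mix}\ge1$.

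**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$ and $\ell=\hat t_{\rm mix}\lceil\log_2(200N/\epsilon)\rceil$, and suppose $\eta(\ell+1)\le1/100$. On every realizable $\eta$-deterministic Ex-BMDP, from any initial state, IRON $\epsilon$-succeeds with probability at least $1-\delta$ and has $\operatorname{dep}\le\delta$. It takes at most*
$$
\operatorname{poly}\big(N,A,\hat t_{\rm mix},\ln|\mathcal F|,1/\epsilon,1/\delta\big)\cdot(1-\eta)^{-\hat D}\quad\text{steps.}
$$

The condition on $\eta\,\hat t_{\rm mix}$ is necessary up to a logarithmic factor, even for unrestricted learners (Appendix D).

For i.i.d. noise, take $\epsilon=\delta=1/4$ and $B=2$, and let $N$, $A$ and $\ln|\mathcal F|$ be polynomial in $D$. Theorems 1 and 3 then match up to polynomial factors for all $\eta\le c/\ln D$, with $c$ a small constant. In particular, **polynomial noise-independent learning is possible exactly when $\eta=O(\ln D/D)$.**

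**IRON Phase 1: Learning the nominal dynamics.** IRON grows a partial map. It repeatedly guesses its current state and plays a shortest action sequence from that guess through a missing transition. An attempt works if the guess is right and no deviation occurs. This is the only source of the exponential factor.

***Identifying latent states.*** Long loops no longer stay on a cycle, so they cannot be used to gather samples of one state. Instead, IRON considers rules that select a timestep using an observation $\ell$ steps earlier and the actions since. Over $\ell$ steps the noise mixes, while a deviation remains unlikely. A test certifies the rules that mostly select a single latent state.

***Removing dependence on the noise.*** Whether a rarely used transition is certified can depend on the noise. IRON therefore repeats each experiment and adds only the transitions whose vote counts exceed a random threshold.

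**IRON Phase 2: Training the encoder.** IRON fits a decoder to the samples already stored. This takes no further steps.

## 6 Limitations and Conclusion

Our lower bounds concern learners whose *entire* path is nearly independent of the noise. They do not exclude training an encoder on noise-dependent data and then using it to collect a shorter, nearly independent dataset. They rely on noise with rare values at many scales, and on environments in which the agent cannot pause to look again. IRON searches an exponentially large set of rules, and its polynomial factor is large. Its purpose is to establish tightness.

Within these limits, STEEL's combination of efficiency and noise independence survives about $\ln D$ deviations per crossing of the latent graph, and no more. Beyond that point, an efficient learner must let the noise influence its path, and its analysis must account for that influence.

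## References

- Antos, A., and Lugosi, G. (1998). Strong minimax lower bounds for learning. *Machine Learning* 30.
- Efroni, Y., Foster, D., Misra, D., Krishnamurthy, A., and Langford, J. (2022a). Sample-efficient reinforcement learning in the presence of exogenous information. arXiv:2206.04282.
- Efroni, Y., Misra, D., Krishnamurthy, A., Agarwal, A., and Langford, J. (2022b). Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847.
- Feldman, V. (2020). Does learning require memorization? A short tale about a long tail. *STOC*.
- Golowich, N., Moitra, A., and Rohatgi, D. (2024). Exploration is harder than prediction. arXiv:2404.03774.
- Hopkins, M., Liu, S., Ye, C., and Yoshida, Y. (2025). From generative to episodic: Sample-efficient replicable reinforcement learning. arXiv:2507.11926.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
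- Jabbari, S., Joseph, M., Kearns, M., Morgenstern, J., and Roth, A. (2017). Fairness in reinforcement learning. arXiv:1611.03071.
- Lamb, A., et al. (2023). Guaranteed discovery of control-endogenous latent states with multi-step inverse models. arXiv:2207.08229.
- Levin, D., and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. AMS.
- Levine, A., Stone, P., and Zhang, A. (2024). Multistep inverse is not all you need. arXiv:2403.11940.
- Levine, A., Stone, P., and Zhang, A. (2025a). Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016.
- Levine, A., Stone, P., and Zhang, A. (2025b). Offline action-free learning of Ex-BMDPs by comparing diverse datasets. arXiv:2503.21018.
- Misra, D., Henaff, M., Krishnamurthy, A., and Langford, J. (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*.

## Appendix A: Full Algorithm

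**Decoders and triggers.** Let $\Phi$ consist of the maps $x\mapsto\min\{q:f^{(q)}(x)=1\}$, with default value 1, for $(f^{(1)},\dots,f^{(N)})\in\mathcal F^N$. It contains $\phi^*$ under every numbering of $\mathcal S$ by $[n]$. Let
$$
\mathcal G=\mathcal F\cup\{\mathbf 1[\psi=q]:\psi\in\Phi,\ q\in[N]\}.
$$
A *trigger* is a tuple $i=(\psi,T',q,a)$ with $\psi\in\Phi$, $T':[N]\times\mathcal A\to[N]$, $q\in[N]$ and $a\in\mathcal A$. The set $\mathcal I$ of triggers satisfies $\ln|\mathcal I|\le N\ln|\mathcal F|+NA\ln N+\ln(NA)$.

**Parameters.** With $\ell$ as in Theorem 3, set
$$
\alpha=\frac{\epsilon}{200N},\quad J=NA,\quad \xi=\frac{\delta}{16J^3},\quad \ell'=\hat t_{\rm mix}\lceil\log_2(1/\xi)\rceil,\quad R=\Big\lceil\frac2{\xi^2}\ln\frac{8J^2}\delta\Big\rceil,
$$
$$
\lambda=\ln\frac{12JR|\mathcal I||\mathcal G|}{\delta},\quad m_0=\Big\lceil\frac{2\lambda}{\alpha^2}\Big\rceil,\quad m_1=100Jm_0,\quad p=\frac{(1-\eta)^{\hat D}}{2(N+A)},\quad b=\Big\lceil\frac{2(Jm_1+\lambda)}p\Big\rceil .
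$$

**The pool.** A *map* is a set of action-labeled edges, and its states are their endpoints. Its *pool* is a set of action words. The pool contains all single actions. For each map state, it also contains the lexicographically first shortest word that follows map edges from that state and ends with an action whose edge is missing.

**Batches.** A *block* plays a fixed default action $\ell$ times, followed by a uniformly random pool word, which is drawn at the start of the block. Its *probe* is the time $t$ of its last action. A *batch* consists of $b$ blocks. The trigger $(\psi,T',q,a)$ *fires* at probe $t$ if
$$
T'\big(\psi(x_{t-\ell}),\,a_{t-\ell}\cdots a_{t-1}\big)=q\quad\text{and}\quad a_t=a .
$$
Within a batch, let $\nu_i$ and $\nu_i^+$ be the empirical laws of $x_t$ and $x_{t+1}$ over the firings of $i$. Call $i$ *active* if it fires at least $m_0$ times, and *heavy* if it fires at least $m_1$ times. Write $\|\nu-\nu'\|=\max_{f\in\mathcal F}|\nu(f)-\nu'(f)|$.

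**Certification.** A heavy trigger $i$ is *certified* if some $f\in\mathcal F$ has both of these properties:

- $\nu_i(f)\ge0.98$;
- every active $j$ with $\nu_j(f)\ge0.9$ satisfies $\|\nu_i-\nu_j\|\le0.12$.

**Algorithm 1: IRON.** Start with the empty map.

*Phase 1.* Repeat the following for at most $J$ rounds, stopping once the map is nonempty and has no missing edge.

1. Run $R$ batches with the current pool, playing $\ell'$ default actions before each.
2. Collect the stored laws, and the laws $\nu_i,\nu_i^+$ of all certified triggers. Group them into the connected components of the relation $\|\nu-\nu'\|<1/2$.
3. Each certified trigger, with action $a$, names the edge (component of $\nu_i$, $a$, component of $\nu_i^+$). An edge receives one vote from each batch that names it.
4. Draw $\vartheta$ uniformly from $(0,R/J)$. Add every edge with more than $\vartheta$ votes, and store one law for each new state.

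*Phase 2.* Number the map states $1,\dots,n'$, with stored laws $\nu^{(1)},\dots,\nu^{(n')}$. Return the map, and a decoder $\psi\in\Phi$ with values in $[n']$ that maximizes $\sum_q\nu^{(q)}(\psi=q)$.

IRON halts with an arbitrary output if the map becomes nondeterministic, exceeds $N$ states, or lacks a required pool word of length at most $\hat D+1$.

## Appendix B: Proofs

Auxiliary symbols are local to each subsection. The lemmas are in Appendix C.

### B.1 Proof of Theorem 1

Use the ladder of Section 4, with
$$
K=H,\qquad\gamma=\frac1{50H},\qquad u=\big\lceil5\gamma^{-2}(B+\ln(10H^2))\big\rceil,\qquad L=u/\gamma .
$$
Put $\zeta=e^{-\gamma^2u/5}\le e^{-B}/(10H^2)$.

Let $\mathcal F$ contain the indicator of the root observations and all functions $(h',v,y)\mapsto\mathbf 1[h'=h,\ y=\tau(v)]$, for $h\in[H]$ and $\tau:\mathcal V\to\{0,1\}$. This class is realizable for every $\theta$, and
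$$
\ln|\mathcal F|=\Theta(|\mathcal V|)=O(H^4(B+\ln H)).
$$

For part (a), draw $\theta$ uniformly. Append an unexecuted action $0$ to the path, so that every visit has an action. Let $N_h$ be the number of visits to level $h$. A visit is *novel* if its symbol has not appeared at that level before. Let $V_{h,k}$ count the novel visits to level $h$ with scale $k$, and let $C_{h,k}$ count those among them with a correct action.

**Step 1: Novel visits are blind.** Condition on the seed, on all states, noise, observations and actions before time $t$, and on $e_t$. This determines the level $h$ at time $t$, and whether the visit is novel. The rail takes its nominal value with probability $1-\eta$.

At a novel visit, $\theta(h,e_t)$ has not been used, so it is still uniform. The observation is therefore independent of the rail, and the action is correct with probability at most $1-\eta$. Apply Lemma 2(i) with $\lambda=\gamma^2u$. Except with probability $H^2\zeta$,
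$$
C_{h,k}\le(1-\eta+\gamma/2)V_{h,k}+\gamma u\qquad\text{for all }h,k\in[H].\tag{3}
$$

**Step 2: Success requires $N_H\ge2u$.** Condition on the seed, $Z$, $E$ and all observations, and suppose $N_H<2u$. The output $\phi'$ is now fixed. Each symbol has mass at most $1/(2L)$, so the symbols seen at level $H$ have total mass at most $\gamma$. For the unseen symbols, the bits $\theta(H,v)$ are independent and uniform.

Fix distinct output labels $c_0,c_1$ for the states $(H,0)$ and $(H,1)$. For unseen $v$, define
$$
Y_v=\mathbf 1[\phi'(H,v,\theta(H,v))=c_0]+\mathbf 1[\phi'(H,v,1\oplus\theta(H,v))=c_1].
$$
These variables are independent, lie in $[0,2]$, and have mean at most 1. Accuracy $3/4$ on both states requires
$$
\sum_{v\text{ unseen}}\mu_{K,L}(v)Y_v\ge\tfrac32-2\gamma\ge1.4 .
$$
Since $\sum_v(2\mu_{K,L}(v))^2\le2/L$, Hoeffding's inequality bounds the probability of this by $e^{-0.16L}\le\zeta$. A successful output has $2H+1$ labels, so there are at most $9H^2$ pairs $c_0,c_1$ to consider.

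Let $\mathcal W$ be the set of pairs (path, noise) in which the path is feasible, respects the step budget and has $N_H\ge2u$, and Equation 3 holds. This set does not depend on $\theta$. By Steps 1 and 2 and averaging, some $\theta$ satisfies
$$
\Pr[(Z,E)\in\mathcal W]\ge1-\delta-10H^2\zeta\ge1-\delta-e^{-B}.\tag{4}
$$

**Step 3: A fixed path rarely lands in $\mathcal W$.** Fix a feasible path within the budget with $N_H\ge2u$, and draw the noise independently. Then
$$
2u\le N_H\le\dots\le N_1\le(1-\eta)^{-(H+1)}\le2^{H+1}.
$$
Fix $h<H$, and let $r_h$ be the fraction of correct actions at level $h$. Put $k=\lfloor\log_2(N_h/u)\rfloor\in[H]$ and $w=N_h2^{-k}\in[u,2u)$.

Let $X$ count the scale-$k$ visits to level $h$, and let $X^+$ count those with a correct action. These are binomial, with means $w$ and $r_hw$. By Bernstein's inequality, except with probability $2\zeta$,
$$
X\le w+\gamma u\le3u,\qquad X^+\ge r_hw-\gamma u .
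$$
Condition on scales for which this holds. Each of the $X$ visits repeats an earlier index with conditional probability at most $3u/L=3\gamma$. By Lemma 2(ii), there are at most $19\gamma u$ repeats, except with probability $e^{-\gamma u}\le\zeta$.

Hence $C_{h,k}\ge r_hw-20\gamma u$, while $V_{h,k}\le X$. If Equation 3 also holds, then
$$
r_hw-20\gamma u\le(1-\eta)w+3.5\gamma u .
$$
Using $u\le w$ and $1-\eta\ge1/2$, we obtain
$$
r_h\le1-\eta+24\gamma\le(1-\eta)(1+1/H).
$$
Since $N_{h+1}\le r_hN_h$, this bound for every $h<H$ would give
$$
N_H\le3(1-\eta)^{H-1}N_1\le12<2u,
$$
a contradiction. So every fixed path lands in $\mathcal W$ with probability at most $3H\zeta\le e^{-B}$. Lemma 1 and Equation 4 now give part (a).

The same proof applies if resets are allowed, by treating a reset as a third action that is never correct.

**Part (b).** The learner keeps a table of the entries of $\theta$ that it knows. It plays correctly when it knows the current entry, and guesses otherwise. The next observation comes from the root exactly when the guess was wrong, so either outcome reveals the entry.

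There are thus at most $H|\mathcal V|$ returns to the root. Between returns, the levels are visited cyclically. After $H(r+H|\mathcal V|+1)$ steps, the learner has therefore acted at least $r$ times at every level.

Fix a level and a set of symbols of mass greater than $\epsilon$. Since $e_t$ is independent of $s_t$ and of the past, the first $r$ visits all avoid this set with probability at most $e^{-\epsilon r}$. Take $r=\lceil(|\mathcal V|+\ln(H/\delta))/\epsilon\rceil$, and apply a union bound over levels and sets. With probability at least $1-\delta$, the unknown entries at each level have mass at most $\epsilon$. The table then gives the required encoder, and $T$ is known. ∎

### B.2 Proof of Theorem 2

Set
$$
\Gamma=\lceil(64n)^{1/\kappa}\rceil,\quad K=\lceil\log_2m\rceil,\quad u=\lceil16n(B+\ln(2^nn^2K))\rceil,\quad L=8n\Gamma u .
$$
Put $\zeta=e^{-u/(16n)}\le e^{-B}/(2^nn^2K)$.

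Let the symbols $v_t$ be i.i.d. from $\mu_{K,L}$, and let $e_t=(v_t,\dots,v_{t-H+1})$. This chain is irreducible and aperiodic, and it mixes exactly in $H$ steps. At time $t$, a state $s\in\mathcal S_h$ emits
$$
\big(h,\ v,\ \theta_{h,v}(s)\big),\qquad v=v_{t-h},
$$
where each $\theta_{h,v}:\mathcal S_h\to[|\mathcal S_h|]$ is a bijection. Each lap thus displays a single symbol, and different laps have independent symbols.

Let $\mathcal F$ contain the functions $(h',v,y)\mapsto\mathbf 1[h'=h,\ y=\tau(v)]$, for all $h$ and all $\tau:\mathcal V\to[n]$. It is realizable, and $|\mathcal F|\le Hn^{(K+1)L}$, as required. Draw all the bijections independently and uniformly.

**Step 1: Fresh laps are blind.** Fix $U\subseteq\mathcal S$, a state $g\in U$, a state $s$ in an earlier layer, and $k\in[K]$. We use two terms.

- A lap *follows* $(s,U,g)$ if it passes through $s$ and $g$, and all its states after $s$, up to $g$, lie in $U$.
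- A lap is *$U$-fresh* if no earlier lap with the same symbol visited $U$.

Let $X$ count the scale-$k$ laps through $s$. Let $Y$ count the scale-$k$, $U$-fresh laps that follow $(s,U,g)$.

Consider a $U$-fresh lap with symbol $v$ that has just reached $s$. Condition on the seed, the history so far, and all values of the bijections outside $U$. In each later layer $h$, the restriction of $\theta_{h,v}$ to $U\cap\mathcal S_h$ is still a uniform bijection onto the remaining labels, independently across layers. So while the lap stays in $U$, its labels are independent and uniform on these remaining sets, whichever states it visits.

Let $\chi$ be the law of the action word that the learner would play if fed such labels. By the previous paragraph, the probability of any particular word and any particular continuation within $U$ is the $\chi$-probability of the word times the product of the transition probabilities. Summing, the lap follows $(s,U,g)$ with probability
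$$
\sum_{\mathbf a}\chi(\mathbf a)\Pr[\text{the fixed word }\mathbf a\text{ leads from }s\text{ to }g\text{ within }U]\le\beta(s,g).
$$
(If $U$ misses an intermediate layer, the probability is zero.) By Lemma 2(ii) and a union bound, except with probability $2^nn^2K\zeta\le e^{-B}$,
$$
Y\le2\beta(s,g)X+\frac u{16n}\qquad\text{for all }(s,U,g,k).\tag{5}
$$
By averaging, Equation 5 fails with probability at most $e^{-B}$ for some fixed $\theta$.

**Step 2: One segment of a fixed path.** Fix a feasible path of $m$ laps, and draw the noise independently. Consider $g\ne s_0$ with $N_g\ge2u$, and set
$$
U=\{s'\ne s_0:N_{s'}\le\Gamma N_g\}.
$$
Every lap through $g$ has a last state outside $U$ before $g$. Let $s$, the *parent* of $g$, be the most frequent such state. At least $N_g/n$ laps follow $(s,U,g)$. Either $s=s_0$ or $N_s>\Gamma N_g$, and in both cases $N_s\ge N_g$.

Put $k=\lfloor\log_2(N_g/u)\rfloor\in[K]$ and $w=N_g2^{-k}\in[u,2u)$. By Chernoff bounds, each of the following fails with probability at most $\zeta$.

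1. $X\le2N_s2^{-k}$. The mean of $X$ is $N_s2^{-k}\ge u$.
2. At most $L/2=4n\Gamma u$ scale-$k$ laps visit $U$. The mean is at most $n\Gamma w\le2n\Gamma u$.
3. At least $w/(2n)$ scale-$k$ laps follow $(s,U,g)$. The mean is at least $w/n$.

Condition on scales that satisfy all three, and reveal the indices in order. By item 2, each lap counted in item 3 is $U$-fresh with conditional probability at least $1/2$. By Hoeffding's inequality, at least a quarter of them are $U$-fresh, except with probability $e^{-w/(16n)}\le\zeta$. Thus $Y\ge w/(8n)$.

If Equation 5 holds as well, then $w/(8n)\le4\beta(s,g)N_s2^{-k}+w/(16n)$. Rearranging,
$$
N_g\le64n\,\beta(s,g)\,N_s.\tag{6}
$$
Over all $g$, the exceptional events have total probability at most $4n\zeta\le e^{-B}$.

**Step 3: Joining the segments.** Suppose Equation 6 holds for every $g\neq s_0$ with $N_g\ge2u$. Starting from such a state, take parents repeatedly to obtain $g=g_0,g_1,\dots,g_{r+1}=s_0$. The sequence ends because the layer decreases at each step.

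Each of the first $r$ steps multiplies the visit count by more than $\Gamma$, so $\Gamma^r\le m/N_g$. Concatenating optimal words shows that $\prod_i\beta(g_{i+1},g_i)\le\beta(g)$. Therefore
$$
N_g\le(64n)^{r+1}\beta(g)\,m\le64n\,(m/N_g)^\kappa\,\beta(g)\,m,
$$
which gives Equation 2. For the remaining states, Equation 2 is immediate.

Let $\mathcal W$ be the set of pairs (feasible path, noise) for which Equation 5 holds and Equation 2 fails. We have shown that every fixed path lands in $\mathcal W$ with probability at most $e^{-B}$. By Lemma 1, the learner lands there with probability at most $\rho+e^{-B}$. Adding the failure probability from Step 1 completes the proof. ∎

### B.3 Proof of Theorem 3

We use the notation of Appendix A. IRON takes at most $JR(\ell'+b(\ell+\hat D+1))$ steps, which has the claimed form.

Number the true states, and extend $T$ arbitrarily to $[N]$. The *true triggers* are $i_{s,a}=(\phi^*,T,s,a)$ for $s\in\mathcal S$. Exactly one of them fires at each probe $t$. If no deviation occurred in the preceding $\ell$ steps, it is $i_{s_t,a_t}$. A map is *correct* if it is a relabeled subgraph of the graph of $T$.

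#### B.3.1 Concentration

Call an empirical law $\nu$ *mixed* if
$$
\Big|\nu(g)-\sum_s\nu(f_s)Q_s(g)\Big|\le2\alpha\qquad\text{for all }g\in\mathcal G.
$$
Note that $2\alpha\le0.01$. We claim that, with probability at least $1-\delta/2$, every batch has the following properties.

- **(G1)** For every active trigger, at most a $0.02$ fraction of its firings $t$ have a deviation between times $t-\ell$ and $t+1$.
- **(G2)** For every active trigger $i$, both $\nu_i$ and $\nu_i^+$ are mixed.
- **(G3)** If the map is correct and incomplete, then $i_{s,a}$ is heavy for some pair $(s,a)$ not in the map.

For a probe $t$, condition on the history up to time $t-\ell$ and on the block's word. This determines which triggers fire and all actions through $a_t$. It also determines the outcomes of all earlier probes.

A deviation in the window has conditional probability at most $\eta(\ell+1)\le0.01$. For $t'\in\{t,t+1\}$, the state $s_{t'}$ is conditionally independent of $e_{t'}$, whose law is within $\alpha$ of $\pi$. Hence $\pm(g(x_{t'})-Q_{s_{t'}}(g))$ has conditional mean at most $\alpha$.

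Apply Lemma 2(i) with $\gamma=\alpha$ to the firings of each trigger. Since $\lambda/\alpha\le\alpha m_0/2$, for an active trigger each empirical average exceeds its mean bound by at most $\alpha$. This gives (G1) and (G2), except with probability $(1+4|\mathcal G|)|\mathcal I|e^{-\lambda}$.

For (G3), let $s$ be the state nominally reached after a block's default actions. If $s$ is not in the map, every single action takes a missing edge. Otherwise, follow a nominal path of length at most $\hat D$ from $s$ to a state with a missing edge, take that edge, and truncate at the first missing edge used. This shows that the pool word for $s$ has length at most $\hat D+1$.

The pool has at most $N+A$ words. So, given the past, the block fires the true trigger of a missing pair with probability at least
$$
\frac{(1-\eta)^{\ell+\hat D}}{N+A}\ge p .
$$
By Lemma 2(iii), this happens at least $Jm_1$ times in the batch, except with probability $e^{-\lambda}$. There are at most $J$ pairs, so (G3) follows. A union bound over at most $JR$ batches proves the claim.

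#### B.3.2 Certification

Call $\nu$ an *$s$-sample* if it is mixed and $\nu(f_s)\ge0.84$.

**Proposition 1.** *Under (G1) and (G2), every heavy true trigger is certified. Conversely, if a trigger $i$ with action $a$ is certified, then for some $s$, the law $\nu_i$ is an $s$-sample and $\nu_i^+$ is a $T(s,a)$-sample.*

*Proof.* If two mixed laws each give mass at least $1-c$ to one state, their state proportions are within $c$ in total variation. Hence
$$
\|\nu-\nu'\|\le c+4\alpha\le c+0.02.\tag{7}
$$
Let $i=i_{s,a}$ be heavy, and take $f=f_s$. By (G1), $\nu_i(f)\ge0.98$. Equation 7 with $c=0.1$ gives the second condition for certification.

Conversely, let $i$ be certified by $f$. Call a state *witnessed* if one of its true triggers is active. A deviation-free firing of $i$ at an unwitnessed state is also a firing of an inactive true trigger. There are at most $Jm_0=0.01m_1$ such probes. Together with (G1), this shows that $\nu_i$ gives mass at most $0.03$ to unwitnessed states.

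By (G2), $\sum_s\nu_i(f_s)Q_s(f)\ge0.97$. So some witnessed state $s$ has $Q_s(f)\ge0.94$. Let $j$ be an active true trigger of $s$. Then $\nu_j(f_s)\ge0.98$, and
$$
\nu_j(f)\ge0.98\cdot0.94-0.01>0.9 .
$$
Certification gives $\|\nu_i-\nu_j\|\le0.12$, so $\nu_i(f_s)\ge0.86$. Every firing of $i$ uses action $a$, so (G1) gives $\nu_i^+(f_{T(s,a)})\ge0.84$. ∎

#### B.3.3 IRON Phase 1

Assume that (G1)–(G3) hold in every batch. By Equation 7, two $s$-samples are at distance at most $0.18$. For $s\ne s'$, the classifier $f_s$ shows that an $s$-sample and an $s'$-sample are at distance at least $0.68$. By Proposition 1, the components therefore correspond to distinct true states, and the map stays correct.

By (G3) and Proposition 1, each batch votes for some missing edge. One such edge receives at least $R/J>\vartheta$ votes, so every round adds an edge. Because $T$ is strongly connected, a nonempty correct map with no missing edge is the whole graph. Phase 1 thus recovers $T$ within $J$ rounds.

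#### B.3.4 IRON Phase 2

Identify the map states with the true states. For a decoder $\psi$ with values in $[n]$, define
$$
\Psi(\psi)=\sum_{q,s}\nu^{(q)}(f_s)\,Q_s(\psi=q).
$$
The stored laws are mixed, so $\Psi$ is within $2\alpha N$ of the objective that IRON maximizes. Hence the output satisfies $\Psi(\phi^*)-\Psi(\psi)\le4\alpha N$. On the other hand,
$$
\Psi(\phi^*)-\Psi(\psi)=\sum_s\sum_{q\ne s}Q_s(\psi=q)\big(\nu^{(s)}(f_s)-\nu^{(q)}(f_s)\big)\ge0.68\sum_sQ_s(\psi\ne s).
$$
The error on each state is therefore at most $4\alpha N/0.68<\epsilon$.

#### B.3.5 Noise independence

Let $z$ be the latent path of a batch, with its block boundaries marked, and let $\omega$ be the noise during that batch. Together they determine the batch's observations. Define $c_{s,a}(z,\omega)=1$ if some certified trigger $i$ with action $a$ has $\nu_i(f_s)>1/2$, and $c_{s,a}(z,\omega)=0$ otherwise. When (G1)–(G3) hold throughout, this is the batch's vote for the edge $(s,a,T(s,a))$. Let $\bar c_{s,a}(z)$ be its expectation over a stationary noise segment.

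Consider a *reference agent* that knows the instance and sees the latent path. It keeps a subgraph of $T$, and forms pools and runs batches as IRON does. After batches $z_1,\dots,z_R$, it adds the edge of $(s,a)$ if
$$
\bar v:=\sum_r\bar c_{s,a}(z_r)>\vartheta .
$$
It stops when its map is complete, or after $J$ rounds. Its path $\bar Z$ is a function of the seed and the transition randomness, so $\bar Z$ is independent of $E$.

Fix a round and a pair $(s,a)$. Let $v=\sum_rc_{s,a}(z_r,\omega_r)$ be computed from the reference path and the actual noise. Condition on the seed and the transition randomness, which fixes all the $z_r$.

Each batch is preceded by $\ell'$ default steps. Given the noise before that gap, the law of $\omega_r$ is within $\xi$ of the stationary one. Apply Lemma 2(i) to $\pm(c_{s,a}-\bar c_{s,a})$, with mean bound $\xi$ and $\gamma=\xi$. This gives
$$
\Pr[|v-\bar v|>2\xi R]\le2e^{-\xi^2R/2}\le\frac\delta{4J^2}.
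$$
The round's threshold is independent of $\bar v$, so
$$
\Pr[|\vartheta-\bar v|\le2\xi R]\le4\xi J=\frac\delta{4J^2}.
$$
There are at most $J^2$ choices of round and pair. With probability at least $1-\delta/2$, therefore, $v$ and $\bar v$ always lie on the same side of the threshold.

Now run IRON and the reference agent with the same seed, transition randomness and noise, listing each pool in lexicographic order. Suppose that the event above holds, and that IRON's run satisfies (G1)–(G3). If the two maps agree at the start of a round, the pools and actions agree, and both agents add the same edges. By induction, $Z=\bar Z$.

Thus $\Pr[Z\ne\bar Z]\le\delta$. Taking $\Lambda=\operatorname{Law}(\bar Z)$ gives $\operatorname{dep}\le\delta$. ∎

## Appendix C: Useful Lemmata

**Lemma 1.** *Suppose $\Pr[(z,E)\in\mathcal W]\le e^{-B}$ for every fixed path $z$, and let $p=\Pr[(Z,E)\in\mathcal W]$. Then $\operatorname{dep}\ge p-e^{-B}$ and $I(Z;E)\ge pB-\ln2$.*

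*Proof.* Every product law $\Lambda\otimes\operatorname{Law}(E)$ gives $\mathcal W$ some mass $q\le e^{-B}$. This proves the first claim. For the second, take $\Lambda=\operatorname{Law}(Z)$. By data processing,
$$
I(Z;E)\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\ge p\ln\frac1q-\ln2.\qquad∎
$$

**Lemma 2.** *Let $(\mathcal H_j)$ be a filtration of finite length. Let $I_j\in\{0,1\}$ be $\mathcal H_{j-1}$-measurable, and let $Y_j\in[-1,1]$ be $\mathcal H_j$-measurable. Put $V=\sum_jI_j$, $Y=\sum_jI_jY_j$ and $p_j=\mathbb E[Y_j\mid\mathcal H_{j-1}]$. For $p\ge0$ and $\gamma,\lambda>0$, each of the following events has probability at most $e^{-\lambda}$:*

*(i) $Y\ge(p+\gamma/2)V+\lambda/\gamma$, provided $p_j\le p$ whenever $I_j=1$;*

*(ii) $Y\ge2pV+\lambda$, provided $Y_j\in\{0,1\}$ and $p_j\le p$ whenever $I_j=1$;*

*(iii) $Y\le pV/2-\lambda$, provided $Y_j\in\{0,1\}$ and $p_j\ge p$ whenever $I_j=1$.*

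*Proof.* Work on the event $I_j=1$, with expectations conditional on $\mathcal H_{j-1}$. In case (i), Hoeffding's lemma gives $\mathbb E\,e^{\gamma Y_j}\le e^{\gamma p+\gamma^2/2}$. In case (ii), $\mathbb E\,e^{Y_j}\le1+(e-1)p\le e^{2p}$. In case (iii), $\mathbb E\,e^{-Y_j}\le1-(1-1/e)p\le e^{-p/2}$.

Iterating, the variables $e^{\gamma Y-(\gamma p+\gamma^2/2)V}$, $e^{Y-2pV}$ and $e^{pV/2-Y}$ respectively have mean at most 1. Markov's inequality finishes the proof. ∎

We also use these standard bounds for a binomial variable $X$.

- *Chernoff:* $\Pr[X\ge2M]\le e^{-M/3}$ if $\mathbb EX\le M$, and $\Pr[X\le M/2]\le e^{-M/8}$ if $\mathbb EX\ge M$.
- *Bernstein:* each one-sided deviation of size $d$ from the mean has probability at most $\exp\big(-d^2/(2\mathbb EX+2d/3)\big)$.

## Appendix D: Discussion of Assumptions

Theorem 3 requires the noise to mix faster than deviations occur. Some condition of this kind is needed by every learner.

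Let $0<\eta\le1/2$, let $\mathcal X=\{0,1\}$, and let $\mathcal F$ contain all binary functions on $\mathcal X$. Consider a bit that starts at 0 and flips with probability $1-\eta$ at each step, regardless of the action. It has two descriptions.

- The bit is the latent state of an $\eta$-deterministic two-state cycle, and the noise is trivial.
- The bit is the exogenous state, and there is one latent state.

After $t$ steps, the bit's distance from stationarity is $\frac12(1-2\eta)^t$. If $\eta\,\hat t_{\rm mix}\ge0.35$, this is at most $1/4$ at $t=\hat t_{\rm mix}$, so both instances respect the stated mixing bound. They generate identically distributed observations but have different numbers of latent states. No learner can succeed on both with probability greater than $1/2$.
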